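# Which Features Does a Contrastive Neural Network Learn? A Threshold Set by Kolmogorov Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning (CL) often discards features that matter downstream. For linear models, Xue et al. (2023) traced this to a preference for small weights, and justified two remedies: a larger embedding and a joint supervised and unsupervised loss. We determine what happens in two-layer ReLU networks with both layers trained. For any data distribution, augmentation and weight decay, every global minimizer of the regularized spectral contrastive loss has a single threshold. Functions whose price is well below it are linearly decodable, while weak independent features whose price is well above it get exactly zero weight in every neuron. When augmentations preserve content and resample noise, we show that the threshold is governed by the Kolmogorov widths of the set of neurons. As a consequence, both remedies can fail badly. Next to $k$ random bits, a feature of strength $\varepsilon$ needs embedding size $k^{\Theta(\varepsilon^{-4/3})}$, against $k+2$ for a linear model and $O(k/\varepsilon^2)$ for a frozen random hidden layer. The lower bound persists under the joint loss. Moreover, enlarging the embedding can erase a feature that a smaller embedding learns almost perfectly.

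## 1. Introduction

Contrastive learning rewards a representation for agreeing across two views of an example. Usually far more functions agree across views than fit in the embedding, so the model has to choose among them. A bad choice appears as *feature suppression* in unsupervised CL (Chen et al., 2021; Robinson et al., 2021) and as *class collapse* in supervised CL (Graf et al., 2021; Chen et al., 2022).

Xue et al. (2023) described this choice for linear models: among the features preserved by augmentation, the minimum norm minimizer keeps those of largest variance. An embedding with room for every feature therefore loses none. However, they also report that enlarging the embedding of a neural network does not rescue MNIST digits from 15 added random bits. A neural network can fill its embedding with nonlinear functions of the easy features. Since its hidden layer adapts to this purpose, no fixed spectrum says which functions come first.

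We characterize the choice made by such a network. Table 1 lists the findings.

*Table 1. Main findings. Here $p$ is the embedding size, $\lambda$ the weight decay, $\theta$ the threshold, and $d_n$ the Kolmogorov width of the neurons. UCL denotes unsupervised CL.*

| Loss | Finding | Result |
|---|---|---|
| Any | Price $\ll\theta$ $\Rightarrow$ learned. Weak independent feature of price $\ge3\theta$ $\Rightarrow$ zero weights | Thm 4.2 |
| UCL | $\theta\gtrsim\min\{1,\lambda/d_{p/2}\}$, and $\theta\lesssim\lambda/d_p$ on average over embedding sizes | Thm 5.2 |
| UCL | With $k$ random bits, the critical embedding size is $k^{\Theta(\varepsilon^{-4/3})}$ | Thm 6.1 |
| UCL | A larger embedding can cause suppression | Thm 6.3 |
| Joint | Subclasses collapse up to embedding size $k^{\Omega(\varepsilon^{-4/3})}$ | Thm 7.1 |

**One Threshold for Both Failure Modes.** The price of a function is its sensitivity to augmentation plus $\lambda$ times the weight norm needed to compute it. We compare this price with one number, read from the smallest eigenvalue of the embedding's second moment matrix. For binary independent features, the resulting criterion is tight up to an absolute constant.

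**Widths Replace Variances.** The Kolmogorov width $d_n$ measures how well an $n$-dimensional space can approximate every neuron. For linear neurons it is the standard deviation of the next principal component. For ReLU neurons it decays extremely slowly, which is why a few easy features can occupy a very large embedding.

**Limits of the Known Remedies.** On data with random bits, we find the critical embedding size up to constants in the exponent. It can be exponential in the number of bits, even when a network with a frozen hidden layer needs only a polynomial size.

## 2. Related Work

**Spectral Theory of CL.** Without regularization, minimizers of the spectral loss span leading eigenfunctions of the positive-pair operator (HaoChen et al., 2021; Johnson et al., 2023). Luthra et al. (2026) use this to describe which tasks survive, assuming an eigengap. That description cannot rank features that are equally invariant. Saunshi et al. (2022) show that the function class then matters. HaoChen and Ma (2023) prove guarantees for several classes, including a single ReLU layer with $2^k$ outputs on $k$ invariant bits. Cabannes et al. (2023) derive the trade-off between invariance and norm for a fixed kernel. Our price is an analogue of their trade-off for a trained hidden layer.

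**Feature Suppression and Class Collapse.** The closest work is Xue et al. (2023), whose losses and norm-based viewpoint we adopt. Xue et al. (2024) treat two-layer linear networks and diagonal nonlinear ones, which cannot form nonlinear combinations of features. Wen and Li (2021) and Liao et al. (2026) analyze training dynamics on sparse coding data. Torralba and Weiss (2026) compute optimal convolutional representations of stationary images. None of these gives a selection rule for fully connected ReLU networks on general data. In manifold learning, it is known that harmonics of one coordinate can crowd out another coordinate (Goldberg et al., 2008).

**Norms and Widths of Shallow Networks.** Weight decay in a two-layer ReLU network induces the Barron, or variation, norm (Bach, 2017; Shenouda et al., 2024). Kolmogorov widths of neurons have been used to separate networks from linear approximation methods (Barron, 1993; Siegel and Xu, 2021; Wu and Long, 2022). To our knowledge, they have not been connected to feature selection in CL.

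## 3. Problem Formulation

### 3.1 Data Distribution and Augmentation

A positive pair $(x,x^+)$ consists of two random vectors with finite second moments that are i.i.d. given a latent variable. The latent variable is the original example in UCL and the label in supervised CL (SCL). We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(x)$. For vectors, $|\cdot|$ is the Euclidean norm, and for matrices $\|\cdot\|$ is the operator norm.

The operator $Th(x)=\mathbb E[h(x^+)\mid x]$ is self-adjoint, and $0\preceq T\preceq I$. The joint loss with weight $\beta$ corresponds to $T=\beta T_{\rm SCL}+(1-\beta)T_{\rm UCL}$. The *disruption* of a unit-norm function is $\delta(h)=1-\langle h,Th\rangle$. A block $u$ of coordinates is *preserved* if $u^+=u$.

**Definition 3.1 (Independent feature).** Write $x=(x',s)$, where the block $s$ is centered and independent of $x'$. Let $\mathbb E_s$ denote averaging over $s$. We call $s$ an *independent feature* if $\mathbb E_s$ commutes with $T$. Its *strength* and *disruption* are
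$$\varepsilon=\|\mathbb E\,ss^\top\|^{1/2},\qquad \delta_s=\inf\{\delta(h):\|h\|=1,\ \mathbb E_sh=0\}.$$

Commutation holds whenever $(s,s^+)$ is independent of $(x',x'^+)$. It then also holds for SCL and the joint loss if the label is a function of $x'$. The block $s$ may be a single bit or an entire augmented image.

### 3.2 Two-Layer Model

Let $\sigma_w(x)=\max\{w\cdot(x,1),0\}$. A network with $p$ outputs is a finite measure $\mu$ on neurons $(a,w)$, with $a\in\mathbb R^p$. Its output and squared norm are
$$f(x)=\int a\,\sigma_w(x)\,d\mu,\qquad R(\mu)=\int(|a|^2+|w|^2)\,d\mu<\infty .$$
Sums of unit point masses give the usual finite networks. The *Barron norm* $\|h\|_{\mathcal B}$ of a scalar or vector function is the infimum of $\int|a||w|\,d\mu$ over networks that equal $h$ almost surely.

### 3.3 Loss Function

Let $x^-$ be an independent copy of $x$, and let $\lambda>0$. We minimize the spectral contrastive loss with weight decay:
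$$J(\mu)=-2\,\mathbb E[f(x)\cdot f(x^+)]+\mathbb E[(f(x)\cdot f(x^-))^2]+2\lambda R(\mu).$$
*Minimizer* always means global minimizer. Minimizers exist. If $x$ takes $m$ values, the minimum is attained at width $pm+1$, so our results cover finite networks of at least that width (Appendix A).

The error of the best linear probe for a unit-norm target $h$ is
$$\operatorname{err}(h)=\min_{v\in\mathbb R^p}\|h-v\cdot f\|^2 .$$

**Definition 3.2 (Exact suppression).** A feature $s$ is *exactly suppressed* if the weights $w_s$ on its coordinates vanish for $\mu$-almost every neuron.

In this case neither the embedding nor the hidden layer depends on $s$, on any test input. When $s$ encodes a subclass, this is class collapse.

## 4. A Single Threshold Separates Learned from Suppressed Features

**Definition 4.1 (Price and threshold).** The prices of a unit-norm function $h$ and of an independent feature $s$ are
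$$\pi(h)=\delta(h)+\lambda\|h\|_{\mathcal B},\qquad \pi_s=\delta_s+\lambda/\varepsilon .$$
The *threshold* of a minimizer is $\theta=1-\lambda_{\min}(\mathbb E\,ff^\top)$.

**Theorem 4.2 (Threshold law).** *For any distribution of positive pairs, any $p\ge1$ and any $\lambda>0$, every minimizer has $\theta\in(0,1]$ and satisfies the following.*

*(a) Every unit-norm function $h$ has $\operatorname{err}(h)\le16\,\pi(h)/\theta$.*

*(b) An independent feature $s$ is exactly suppressed if*
$$2\varepsilon^2\,\theta\,(\theta-\delta_s)_+<\lambda^2(1-\varepsilon^2).\tag{1}$$
*In particular, this happens if $\varepsilon\le\frac12$ and $\pi_s\ge3\theta$.*

The two parts match. Let $s=\varepsilon y$ with $\varepsilon\le\frac12$, where $y$ is a uniform sign and $(y,y^+)$ is independent of the other coordinates of the pair. Then $\delta(y)=\delta_s$ and $\|y\|_{\mathcal B}\le2/\varepsilon$. So $y$ is decoded with error at most $32\pi_s/\theta$, and it is absent from the network once $\pi_s\ge3\theta$. No constant depends on the data, the dimension or the embedding size.

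For SCL, a subclass feature independent of the rest of the input and of the label has $\delta_s=1$. By (1), it collapses in both layers for every $p$ and $\lambda$, provided $\varepsilon<1$.

The proof is in Appendix B. For (a), we exchange the weakest output for the part of $h$ that the embedding misses. Forming that residual uses the existing outputs and could be expensive, but stationarity controls its cost. For (b), we move a small fraction of each neuron to copies in which the input from $s$ is replaced by a random bias. The saving in norm and the bound on the increase in loss are both proportional to $\int|w_s|^2d\mu$. This is why the weights vanish exactly.

## 5. Kolmogorov Widths Govern the Threshold

We next estimate $\theta$ from the data distribution alone.

**Definition 5.1 (Width of the neurons).** For a block $u$ of coordinates, let
$$d_n(u)=\inf_{\dim V\le n}\ \sup_{|w|=1}\operatorname{dist}(\sigma_w(u),V).$$
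Here the neurons read only $u$ and the bias, and $V$ ranges over subspaces of $L^2$.

**Theorem 5.2 (Width law).** *Let $u$ be preserved. For each $j$, let $\theta_j$ be the threshold of any minimizer with $j$ outputs.*

*(a) Whatever the other coordinates and their augmentation are,*
$$\frac1p\sum_{j=1}^p\theta_j\le\frac{4\lambda}{d_{p-1}(u)} .$$

*(b) Suppose $x=(u,\xi)$, where the noise $\xi$ is absent, or is centered, has strength below $1$, and is drawn afresh for each view independently of $u$. Then for every $p$,*
$$\theta_p\ge\min\Big\{\frac34,\ \frac{\lambda}{4\,d_{\lfloor p/2\rfloor}(u)}\Big\}.$$

We prove this in Appendix C. In the setting of (b), the weight decay cancels when we combine the two theorems:

- For small $\lambda$, every unit-norm function of $u$ with $\|h\|_{\mathcal B}\ll1/d_{\lfloor p/2\rfloor}$ is learned.
- An independent feature of strength $\varepsilon\le\frac12$ is exactly suppressed at all but a fraction $12\varepsilon/d_{p-1}$ of the embedding sizes up to $p$. This follows from Markov's inequality.

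For linear neurons, $d_n^2$ is the $(n+1)$-th eigenvalue of the second moment matrix of $(u,1)$. Comparing $\varepsilon$ with $d_n$ is then the variance ranking of Xue et al. (2023, Theorem 5.1). For ReLU neurons, the average in (a) cannot be removed in general, as Theorem 6.3 will show.

**Remark 5.3 (Dependent features).** In the setting of (b), let $s$ be any block of $u$ with $\|\mathbb E\,ss^\top\|\le\varepsilon^2$, with no independence assumed. Setting $s$ to zero changes the embedding by at most $4p(\varepsilon\theta/\lambda)^4$ in mean square (Appendix C). For comparison, $\mathbb E|f|^2\ge(1-\theta)p$.

## 6. Larger Embeddings Are a Poor Remedy for Feature Suppression

### 6.1 The Embedding Size Needed to Overcome Random Bits

In the RandBit construction of Chen et al. (2021), random bits shared by both views are appended to an image. Accordingly, let $x=(z,s)$, where $z$ is uniform on $\{\pm1\}^k$ and preserved. Let $(s,s^+)$ be any centered positive pair of strength $\varepsilon\le1$, independent of $z$.

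**Theorem 6.1 (Critical embedding size).** *Let $\ell\ge1$ be an integer.*

*(a) If $\ell\le k/3$, $p\le\frac12\binom k\ell$ and $\varepsilon\le\ell^{-3/4}/1280$, then for every $\lambda>0$, every minimizer exactly suppresses $s$.*

*(b) If $s=\varepsilon y$ for a preserved uniform sign $y$, and $p\ge2(k+2)^\ell$, then every minimizer has*
$$\operatorname{err}(y)\le C\,(\ell^{-3/4}+\lambda)/\varepsilon,$$
*where $C$ is an absolute constant.*

The proof is in Appendix D. Part (a) holds for every image distribution and augmentation of the stated strength, and for every $p$ in the stated range.

For small fixed $\varepsilon$, $\lambda\ll\varepsilon$ and large $k$, the two parts place the transition at
$$p=k^{\Theta(\varepsilon^{-4/3})}.$$
Taking $\ell=\lfloor k/3\rfloor$ shows that, for large $k$, a feature of strength $k^{-3/4}/1280$ is suppressed up to $p=2^{0.9k}$.

A linear model on the data of (b) has only $k+2$ independent functions, so $k+2$ outputs hold them all. The gap is not explained by nonlinearity alone.

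**Proposition 6.2 (Frozen hidden layer).** *In the setting of Theorem 6.1(b), fix $w$ to be uniform on the unit sphere and train only the output weights $a(w)$. For any $p\le2^{k+1}$ and all sufficiently small $\lambda$, every minimizer has $\operatorname{err}(y)\le4(k+2)/(p\varepsilon^2)$.*

At $\varepsilon=k^{-3/4}/1280$, the frozen network therefore needs $O(k^{5/2})$ outputs, while the fully trained network needs $2^{\Omega(k)}$.

### 6.2 Enlarging the Embedding Can Cause Suppression

For linear models and fixed kernels, the learned spaces are leading eigenspaces of one operator, so up to ties they grow with $p$. This fails once the hidden layer is trained.

**Theorem 6.3 (Non-monotonicity).** *For every $\eta>0$, there are a finitely supported preserved input $x=(z,\varepsilon y)$, with $y$ a uniform sign independent of $z$, a weight decay $\lambda>0$, and sizes $p<p'$ such that:*

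- *every minimizer with $p$ outputs has $\operatorname{err}(y)\le\eta$;*
- *every minimizer with $p'$ outputs exactly suppresses $\varepsilon y$.*

The construction in Appendix E uses an economy of scale. After the cheap functions of $z$ are exhausted, one more function of $z$ costs more than $y$. Many more can share their neurons, and then each costs less than $y$.

## 7. The Joint Loss Does Not Prevent Class Collapse

Let $x=(z,y,s)$. The bits $z\in\{\pm1\}^k$ and the class label $y\in\{\pm1\}$ are uniform, independent and preserved by augmentation. The subclass feature $s$ is centered with strength $\varepsilon$, and its augmented pair is independent of $(z,y)$.

**Theorem 7.1 (Class collapse under the joint loss).** *Let $\beta\in[0,1)$, and let $1\le\ell\le k/3$ be an integer. Suppose*
$$p\le\tfrac12\tbinom k\ell\quad\text{and}\quad\varepsilon\le(1-\beta)^{1/4}\,\ell^{-3/4}/1280 .$$
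*Then for every $\lambda>0$, every minimizer of the joint loss exactly suppresses $s$.*

We prove this in Appendix D. In the linear model, the unsupervised term protects subclasses by asking for more dimensions than the labels supply (Xue et al., 2023, Theorem 6.1). A ReLU network can supply those dimensions from the irrelevant bits.

## 8. Discussion

**What Helps.** On random bits, the weakest learnable strength falls only like $(\log k/\log p)^{3/4}$ as $p$ grows polynomially in $k$. Rescaling weak features, or disrupting the easy ones by augmentation, changes prices directly. Proposition 6.2 shows that restricting the hidden layer can also help.

**Scope.** Our theorems concern global minimizers of the spectral loss over two-layer networks. They do not show that (S)GD reaches these minimizers, and they do not cover InfoNCE or deeper networks. Our proof of exact suppression uses independence, without which we obtain only Remark 5.3. The constants are not optimized and are too large for numerical predictions on benchmarks.

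## 9. Conclusion

In a two-layer ReLU network with weight decay, feature suppression and class collapse follow from one comparison between a price and a threshold. Kolmogorov widths of the neurons govern that threshold, as variances do in the linear theory. Since the widths decay slowly, a feature can remain entirely absent at exponentially large embedding sizes, with or without a supervised term in the loss.

## Appendix A. Preliminaries

Define the $p\times p$ matrices
$$G=\mathbb E\,ff^\top,\qquad G^+=\mathbb E\,f(Tf)^\top,\qquad M=\int aa^\top d\mu .$$
Then $J=-2\operatorname{tr}G^++\|G\|_F^2+2\lambda R$. Since $G^+\preceq G$, we have $J\ge-p+2\lambda R$. We write $\langle f,h\rangle$ for the vector with entries $\langle f_i,h\rangle$.

**Existence.** Discard neurons with $a=0$ or $w=0$. Replace each other neuron by $(a/|a|,w/|w|)$ and multiply its mass by $|a||w|$. This keeps $f$ and changes $R$ to $2\int|a||w|\,d\mu$, which is no larger.

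A minimizing sequence can thus be taken to have bounded mass on a compact set. A subsequence converges weakly, and its outputs converge in $L^2$ by dominated convergence. So a minimizer exists. If $x$ takes $m$ values, Carathéodory's theorem for cones reproduces the $pm$ output values and the mass with $pm+1$ neurons.

The same rescaling and compactness give two further facts:

- The least $R$ needed to compute a function $h$ is $2\|h\|_{\mathcal B}$.
- A minimizer has $|a|=|w|$ almost everywhere, so $\int|a||w|\,d\mu=\operatorname{tr}M=R/2$.

**Stationarity.** Rotating the outputs does not change $J$. We therefore assume $G=\operatorname{diag}(g_1,\dots,g_p)$ with $g_1\ge\dots\ge g_p=1-\theta$. When $g_i>0$ we write $f_i=\sqrt{g_i}\,e_i$, so the $e_i$ are orthonormal.

**Lemma A.1.** *Every minimizer satisfies the following.*

1. *$G^+=G^2+\lambda M$. Moreover $G\preceq I$, $\|M\|\le\theta/\lambda$ and $\theta>0$.*
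2. *Deleting output $p$ increases $J$ by $g_p^2$.*
3. *For every function $h$, the vector $\zeta=\langle f,Th\rangle-G\langle f,h\rangle$ has $|\zeta|\le\lambda\|h\|_{\mathcal B}$.*

*Proof.* (1) Replace each $a$ by $(I+\alpha X)a$, with $X$ symmetric. The derivative of $J$ at $\alpha=0$ is $4\operatorname{tr}X(G^2+\lambda M-G^+)$, which must vanish for all $X$. This gives the identity, and hence $0\preceq\lambda M\preceq G-G^2$. The bounds on $G$ and $M$ follow. If $\theta=0$, then $G=I$ and $M=0$, which is impossible because $M=0$ forces $f=0$.

(2) Output $p$ contributes $-2G^+_{pp}+g_p^2+2\lambda M_{pp}=-g_p^2$ to $J$.

(3) For a unit vector $v$ and $\alpha>0$, add new neurons that compute $\alpha vh$. This changes $J$ by $-4\alpha\,v\cdot\zeta+4\lambda\alpha\|h\|_{\mathcal B}+O(\alpha^2)$, which must be nonnegative. ∎

## Appendix B. Proof of the Threshold Law

We state the two lemmas in a form that also covers the joint loss.

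**Lemma B.1 (Exchange).** *Let $\|h\|=1$, $B=\|h\|_{\mathcal B}<\infty$ and $t\in(0,1]$. Suppose that $t=1$ or that $Th=th$. Put $\delta=t-\langle h,Th\rangle\ge0$. Then every minimizer satisfies*
$$(t-g_p)_+\operatorname{err}(h)\le2\delta+16\lambda B/\sqrt t .$$

*Proof.* We may assume $g_p<t$. Let $\mathcal I=\{i<p:g_i\ge t/4\}$. For $i\in\mathcal I$, put $c_i=\langle e_i,h\rangle$ and $b_i=c_i/\sqrt{g_i}$. Put $b_i=0$ otherwise, so that $|b|\le2/\sqrt t$. Define
$$r=h-b\cdot f,\qquad \rho^2=\|r\|^2=1-\sum_{i\in\mathcal I}c_i^2 .$$
Since $\operatorname{err}(h)\le\rho^2$, we may assume $\rho>0$. We bound $Q=\langle r,Tr\rangle-\lambda b^\top Mb$ from both sides.

*Lower bound.* By parts 1 and 3 of Lemma A.1,
$$Q=\langle h,Th\rangle-2b\cdot\langle f,Th\rangle+b^\top G^2b=\langle h,Th\rangle-\sum_{i\in\mathcal I}g_ic_i^2-2b\cdot\zeta .$$
If $t=1$, then $g_i\le1$ gives $Q\ge\rho^2-\delta-2b\cdot\zeta$. If $Th=th$, then $b\cdot\zeta=\sum_{\mathcal I}(t-g_i)c_i^2$, so $Q=t\rho^2-b\cdot\zeta$. In both cases,
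$$Q\ge t\rho^2-\delta-4\lambda B/\sqrt t .\tag{2}$$

*Upper bound.* Let $\gamma=\max\{g_p,t/4\}$. Delete output $p$ and put $\sqrt\gamma\,r/\rho$ in its place. To compute this output, give each existing neuron the weight $-\sqrt\gamma\,(b\cdot a)/\rho$, and add new neurons that compute $\sqrt\gamma\,h/\rho$.

Put $q=\sum_{i<p}\langle f_i,r\rangle^2/\rho^2$. The total change in $J$ is
$$g_p^2-2\gamma Q/\rho^2+\gamma^2+2\gamma q+4\lambda\sqrt\gamma\,B/\rho ,$$
and it is nonnegative. Using $g_p\le\gamma$, $\gamma\ge t/4$ and $\rho\le1$, we obtain
$$Q\le(\gamma+q)\rho^2+4\lambda B/\sqrt t .\tag{3}$$

Together, (2) and (3) give $(t-\gamma-q)\rho^2\le\delta+8\lambda B/\sqrt t$.

If $g_p\ge t/4$, then $r$ is orthogonal to $f_1,\dots,f_{p-1}$, so $q=0$ and $\gamma=g_p$. Otherwise $\gamma=t/4$, and Bessel's inequality gives $q\le t/4$, since only outputs with $g_i<t/4$ contribute. Either way, $t-\gamma-q\ge(t-g_p)/2$. ∎

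**Lemma B.2 (Averaging).** *Let $s$ be an independent feature. For a minimizer, let $A=\{i:g_i<1-\delta_s\}$, and let $M_A$ be the corresponding principal submatrix of $M$, with norm $0$ if $A$ is empty. Then $s$ is exactly suppressed if*
$$2\varepsilon^2(\theta-\delta_s)_+\|M_A\|<\lambda(1-\varepsilon^2).$$

*Proof.* Let $U=\int|w_s|^2d\mu$. Define a network $\mu'$ as follows. In each neuron, set $w_s$ to zero and add $w_s\cdot s'$ to the bias, with $s'$ distributed as $s$. Then $\mu'$ computes $\mathbb E_sf$. Since $s'$ is centered,
$$R(\mu')\le R(\mu)-(1-\varepsilon^2)U .$$

For $\alpha\in[0,1]$, the network $(1-\alpha)\mu+\alpha\mu'$ computes $f-\alpha\tilde f$, where $\tilde f=f-\mathbb E_sf$. The operator $\mathbb E_s$ is an orthogonal projection commuting with $T$. So the matrices $G$ and $G^+$ of this network are
$$G-(2\alpha-\alpha^2)\,\mathbb E\,\tilde f\tilde f^\top\quad\text{and}\quad G^+-(2\alpha-\alpha^2)\,\mathbb E\,\tilde f(T\tilde f)^\top .$$
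The right derivative of $J$ at $\alpha=0$ is nonnegative. Therefore
$$\lambda(1-\varepsilon^2)U\le2\sum_i\big(\langle\tilde f_i,T\tilde f_i\rangle-g_i\|\tilde f_i\|^2\big)\le2(\theta-\delta_s)_+\sum_{i\in A}\|\tilde f_i\|^2 .\tag{4}$$

By Cauchy–Schwarz, $|\int a_A\psi\,d\mu|^2\le\|M_A\|\int\psi^2d\mu$ for every $\psi\in L^2(\mu)$. Apply this at each $x$ with $\psi=\sigma_w-\mathbb E_s\sigma_w$. The conditional mean is the best approximation by a function of $x'$, and ReLU is 1-Lipschitz, so
$$\|\sigma_w-\mathbb E_s\sigma_w\|^2\le\mathbb E\big(\sigma_w(x',s)-\sigma_w(x',0)\big)^2\le\varepsilon^2|w_s|^2 .$$
Thus $\sum_{i\in A}\|\tilde f_i\|^2\le\|M_A\|\varepsilon^2U$. Under the hypothesis, (4) forces $U=0$. ∎

**Proof of Theorem 4.2.** Lemma A.1 gives $\theta\in(0,1]$. Part (a) is Lemma B.1 with $t=1$. Condition (1) suffices by Lemma B.2, because $\|M_A\|\le\theta/\lambda$.

Finally, if $\pi_s\ge3\theta$, then $\delta_s\ge\theta$ or $\varepsilon\theta\le\lambda/2$. In both cases the left side of (1) is at most $\lambda^2/2$. For $\varepsilon\le\frac12$, the right side is at least $3\lambda^2/4$. ∎

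## Appendix C. Proof of the Width Law

**Proof of Theorem 5.2(a).** We may assume $d_{p-1}>0$. Let $J_j$ be the minimum of $J$ with $j$ outputs, so $J_0=0$. By Lemma A.1,
$$J_{j-1}\le J_j+(1-\theta_j)^2\le J_j+1-\theta_j .$$
Summing gives $\sum_{j\le p}\theta_j\le p+J_p$.

We bound $J_p$ by the maximal volume argument behind Auerbach's lemma. Choose neurons $\psi_1,\dots,\psi_p$ of $u$, with unit weights, whose Gram matrix $H$ has the largest determinant. The maximum exists by compactness, and it is positive because $d_{p-1}>0$.

The distance from $\psi_j$ to the span of the others is at least $d_{p-1}$. Otherwise, replacing $\psi_j$ by a more distant neuron would increase the determinant. This distance equals $((H^{-1})_{jj})^{-1/2}$.

The function $\varphi=H^{-1/2}\psi$ has orthonormal coordinates. Column $j$ of $H^{-1/2}$ has length $((H^{-1})_{jj})^{1/2}$, so $\|\varphi\|_{\mathcal B}\le p/d_{p-1}$. Since $T\varphi=\varphi$, we get $J_p\le-p+4\lambda p/d_{p-1}$. ∎

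**Proof of Theorem 5.2(b).** The noise is an independent feature with disruption $1$. By (1), almost every neuron therefore reads only $u$ and the bias.

Suppose $\theta<\frac34$. Let $n=\lfloor p/2\rfloor$, and let $V$ be a subspace of dimension at most $n$ that is within distance $D$ of every neuron of $u$ with unit weights. There is an orthogonal projection $\Pi$ on $\mathbb R^p$, of rank $p-n$, such that every coordinate of $\Pi e$ is orthogonal to $V$. Bessel's inequality gives $|\langle\Pi e,\sigma_w\rangle|\le D|w|$. Hence
$$\frac{p-n}2\le\operatorname{tr}(\Pi G^{1/2})=\mathbb E[f\cdot\Pi e]=\int a\cdot\langle\Pi e,\sigma_w\rangle\,d\mu\le D\operatorname{tr}M\le\frac{Dp\theta}\lambda .$$
Now use $p-n\ge p/2$ and let $D$ decrease to $d_n$. ∎

**Proof of Remark 5.3.** Let $\mu'$ set $w_s$ to zero without changing the biases. Let $\tilde f$ be $f$ minus the output of $\mu'$, and let $U=\int|w_s|^2d\mu$. As in Lemma B.2, $\|\tilde f\|^2\le\theta\varepsilon^2U/\lambda$.

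Since $f$ depends only on $u$, we have $Tf=f$. Differentiating $J$ along $(1-\alpha)\mu+\alpha\mu'$ therefore gives
$$\lambda U\le2\,\mathbb E[\tilde f\cdot(I-G)f]\le2\theta\sqrt p\,\|\tilde f\| .$$
Combining the two bounds yields $\|\tilde f\|\le2\sqrt p\,(\varepsilon\theta/\lambda)^2$. ∎

## Appendix D. Random Bits

### D.1 Two Lemmas on the Cube

Let $\chi_S$ denote the parity functions on the cube, and let $W_j[h]=\sum_{|S|=j}\hat h(S)^2$. The notations $W_{<\ell}$, $W_{\ge\ell}$ and $W_{>\ell}$ denote the corresponding sums.

**Lemma D.1.** *Let $z$ be uniform on $\{\pm1\}^k$ and $1\le\ell\le k/3$. Let $V\subset L^2$ have dimension at most $\frac12\binom k\ell$, where functions in $V$ may also depend on other variables. Then some centered unit-norm function $h(z)$ satisfies*
$$\|h\|_{\mathcal B}\le10\,\ell^{3/4}\quad\text{and}\quad\operatorname{dist}(h,V)^2\ge\tfrac14 .$$
*Moreover, $d_n(z)\ge\ell^{-3/4}/20$ for $n\le\frac12\binom k\ell$.*

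*Proof.* Let $Z=z_1+\dots+z_{2\ell}$, which is always even. Then
$$F=\mathbf 1[Z=0]=\tfrac12(Z+2)_+-Z_++\tfrac12(Z-2)_+ .$$
Its mean $m=\binom{2\ell}\ell4^{-\ell}$ lies in $[\frac1{2\sqrt\ell},\frac12]$. Put $h_0=(F-m)/\sqrt{m(1-m)}$. Then
$$\|h_0\|_{\mathcal B}\le\big(\sqrt{2\ell+4}+\sqrt{2\ell}+\tfrac12\big)\cdot2\ell^{1/4}\le10\,\ell^{3/4}.$$

The parity of the first $2\ell$ bits is constant on $\{Z=0\}$. Hence $|\hat F(S)|=|\hat F([2\ell]\setminus S)|$ for $S\subset[2\ell]$. It follows that $W_{\ge\ell}[F]\ge m/2$, and so $W_{\ge\ell}[h_0]\ge\frac12$.

Obtain $h$ from $h_0$ by a uniformly random permutation and sign change of the $k$ bits. Distinct Fourier coefficients of $h$ are uncorrelated, and $\mathbb E\,\hat h(S)^2=W_{|S|}[h_0]/\binom k{|S|}$.

Let $P$ be the projection onto $V$, so $\sum_S\|P\chi_S\|^2\le\dim V$. The degree of $h_0$ is at most $2\ell$, and $\binom kj\ge\binom k\ell$ for $\ell\le j\le2\ell$. Therefore
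$$\mathbb E\|Ph\|^2\le W_{<\ell}[h_0]+W_{\ge\ell}[h_0]\,\frac{\dim V}{\binom k\ell}\le1-\tfrac12W_{\ge\ell}[h_0]\le\tfrac34 .$$
Some choice of $h$ thus has the required distance.

This $h$ is a combination of neurons of $z$ with unit weights, with total absolute coefficient at most $10\ell^{3/4}$. One of these neurons must be at distance at least $\ell^{-3/4}/20$ from $V$. ∎

We use the following theorem of Peres (2004); see also O'Donnell (2014, Section 5.5). If $F$ is the indicator of a halfspace on a cube, then flipping each bit of a uniform input independently with probability $\eta\le\frac12$ changes $F$ with probability at most $C\sqrt\eta$, for an absolute constant $C$.

That probability equals $2\sum_j(1-(1-2\eta)^j)W_j[F]$. Taking $\eta=1/(2\ell)$ gives $W_{\ge\ell}[F]\le C_1\ell^{-1/2}$ for an absolute constant $C_1$.

**Lemma D.2.** *Let $u=(z,\varepsilon y)$, with $(z,y)$ uniform on $\{\pm1\}^{k+1}$ and $\varepsilon\le1$. Then $d_n(u)\le\sqrt{C_1}\,\ell^{-3/4}$ for $n\ge(k+2)^\ell$.*

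*Proof.* A neuron with unit weights has the form $\psi(\omega)=(v\cdot\omega+b)_+$, with $\omega\in\{\pm1\}^{k+1}$ and $|v|\le1$. Its discrete derivative is
$$D_i\psi=\sum_{S\ni i}\hat\psi(S)\chi_{S\setminus i}=\frac{v_i}2\int_{-1}^1\mathbf 1\Big[\sum_{j\ne i}v_j\omega_j+b+v_i\tau>0\Big]d\tau .$$
This is $v_i$ times an average of halfspace indicators. By convexity, $W_{\ge\ell}[D_i\psi]\le C_1v_i^2\ell^{-1/2}$. Hence
$$\ell\,W_{>\ell}[\psi]\le\sum_{|S|>\ell}|S|\,\hat\psi(S)^2=\sum_iW_{\ge\ell}[D_i\psi]\le C_1\ell^{-1/2}.$$
The polynomials of degree at most $\ell$ form a space of dimension at most $(k+2)^\ell$. ∎

### D.2 Proof of Theorem 6.1

(a) Apply Lemma D.1 to the span of the outputs. The resulting $h$ has $\delta(h)=0$ and $\operatorname{err}(h)\ge\frac14$. Theorem 4.2(a) then gives $\theta\le640\lambda\ell^{3/4}$. Thus $\varepsilon\theta\le\lambda/2$ and $\varepsilon\le\frac12$, so (1) holds.

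(b) Theorem 5.2(b) and Lemma D.2 give $\theta\ge\min\{\frac34,\lambda\ell^{3/4}/(4\sqrt{C_1})\}$. Since $\pi(y)\le2\lambda/\varepsilon$, Theorem 4.2(a) gives the claim. ∎

### D.3 Proof of Theorem 7.1

Put $t=1-\beta$, so that $T=\beta\,\mathbb E[\,\cdot\mid y]+t\,T_{\rm UCL}$. If $\mathbb E_sh=0$, then $\mathbb E[h\mid y]=0$. Hence $\delta_s\ge\beta$, and every index $i$ in the set $A$ of Lemma B.2 has $g_i<t$.

Every centered function of $z$ satisfies $Th=th$. Lemmas D.1 and B.1 therefore give
$$(\theta-\delta_s)_+\le(t-g_p)_+\le640\lambda\ell^{3/4}/\sqrt t .\tag{5}$$

It remains to bound $M_A$. By Lemma A.1(1),
$$\lambda M_A\preceq G_A(tI-G_A)+\beta\sum_{\varphi\in\{1,y\}}\langle f_A,\varphi\rangle\langle f_A,\varphi\rangle^\top .$$
By (5), the first term has norm at most $640\lambda\ell^{3/4}$.

For $\varphi\in\{1,y\}$ we have $T\varphi=\varphi$. Since $1-g_i\ge\beta$ on $A$, Lemma A.1(3) gives $\beta|\langle f_A,\varphi\rangle|\le\lambda\|\varphi\|_{\mathcal B}$. Also $|\langle f_A,\varphi\rangle|\le1$, $\|1\|_{\mathcal B}\le1$ and $\|y\|_{\mathcal B}\le2$. So the second term has norm at most $3\lambda$, and $\|M_A\|\le643\,\ell^{3/4}$.

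Consequently,
$$2\varepsilon^2(\theta-\delta_s)_+\|M_A\|\le\frac{2\cdot640\cdot643}{1280^2}\,\lambda<\tfrac34\lambda\le\lambda(1-\varepsilon^2),$$
and Lemma B.2 applies. ∎

### D.4 Proof of Proposition 6.2

Let $D=k+2$, $\mathcal Sa=\mathbb E_w[a(w)\sigma_w]$ and $K=\mathcal S\mathcal S^*$. Neurons span all functions on the cube and $w$ has full support, so $K$ is invertible. Its eigenvalues $\kappa_1\ge\kappa_2\ge\dots$ sum to at most $\mathbb E|(x,1)|^2/D\le1$. Take $\lambda<\kappa_p$.

The proof of Lemma A.1(1) changes only output weights, so it applies here. Since $T=I$, it gives $\lambda M=G-G^2$. A minimizer thus has $J=-\sum_ig_i^2$, up to the constant penalty on $w$.

Also $M\succeq(\langle f_i,K^{-1}f_j\rangle)_{ij}$. On the nonzero outputs, this gives
$$\lambda\,(\langle e_i,K^{-1}e_j\rangle)_{ij}\preceq I-G .$$
By the Courant–Fischer theorem, $g_i\le1-\lambda/\kappa_i$. Scaled leading eigenfunctions attain all these bounds, so every minimizer does too. Then $\sum_i\langle e_i,K^{-1}e_i\rangle\le\sum_{i\le p}1/\kappa_i$. By the equality case of Ky Fan's inequality, the outputs span $p$ leading eigenfunctions of $K$.

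By symmetry, $\mathbb E_w[w\,\sigma_w(x)]=(x,1)/(2D)$. So $y=\mathcal Sa$ for $a=2Dw_s/\varepsilon$, and $\mathbb E_wa^2=4D/\varepsilon^2$. Hence $\operatorname{err}(y)\le4D\kappa_p/\varepsilon^2\le4D/(p\varepsilon^2)$. ∎

## Appendix E. Proof of Non-Monotonicity

We choose $k$ large, then $\omega\in(0,\frac12]$ small, then $\lambda$ small. The symbol $o(1)$ refers to this order of choices.

**Step 1: the distribution.** Let $\mathcal U$ be the uniform measure on $\{\pm1\}^k$. Put $N=k^4$ and $\Delta=2k^{-1/4}$. For large $k$, there are $N$ points of the cube whose empirical measure $\nu$ satisfies
$$|\mathbb E_\nu\sigma_w\sigma_{w'}-\mathbb E_{\mathcal U}\sigma_w\sigma_{w'}|\le\Delta\quad\text{for all unit }w,w'\in\mathbb R^{k+1}.\tag{6}$$

To see this, draw the points independently from $\mathcal U$. The products lie in $[0,k+1]$ and are $(k+1)$-Lipschitz in each of $w$ and $w'$. Take a $k^{-2}$-net of the sphere with at most $(3k^2)^{k+1}$ points. By Hoeffding's inequality, some pair in the net deviates by more than $k^{-1/4}$ with probability at most
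$$2(3k^2)^{2k+2}\exp\big(-2k^{7/2}/(k+1)^2\big)\to0 .$$
Passing from the net to the sphere adds at most $4(k+1)/k^2\le k^{-1/4}$.

Let $z$ have law $(1-\omega)\nu+\omega\,\mathcal U$. Put $\varepsilon=\Delta^{1/4}\sqrt\omega$ and $x=x^+=(z,\varepsilon y)$. Let $n\le N$ be the number of atoms of $\nu$, and set $p=n+1$.

**Step 2: suppression at a larger size.** Distances in $L^2(x)$ are at least $\sqrt\omega$ times the distances for uniform $(z,y)$. For large $k$ we have $3N\le\frac12\binom k5$. Lemma D.1 therefore gives $d_{3N-1}(z)\ge c_0\sqrt\omega$, where $c_0=5^{-3/4}/20$.

Theorem 5.2(a) holds for any choice of minimizers, so it holds for the supremum of the thresholds at each size. Among the $2N-1$ sizes in $[N+2,3N]$, there is thus a size $p'>p$ at which every minimizer has
$$\theta\le\frac{12\lambda}{c_0\sqrt\omega}.$$
Once $\Delta^{1/4}\le c_0/36$, we have $\lambda/\varepsilon\ge3\theta$ and $\varepsilon\le\frac12$. Theorem 4.2(b) gives exact suppression at $p'$.

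**Step 3: a cheap function in the embedding at size $p$.** Let $\varphi$ consist of $y$ and the normalized indicators of the $n$ atoms. These $p$ functions are orthonormal.

The indicator of an atom $z^\circ$ is $(z^\circ\cdot z-k+1)_+$, and that atom has probability at least $1/(2N)$. Also $y=\varepsilon^{-1}(\varepsilon y+\varepsilon)_+-1$ has Barron norm at most $1/\varepsilon+2$. Hence $\|\varphi\|_{\mathcal B}\le1/\varepsilon+C_k$, where $C_k$ depends only on $k$.

Since $T=I$, comparing a minimizer with $\varphi$ gives
$$\|G-I\|_F^2+4\lambda\operatorname{tr}M\le4\lambda\|\varphi\|_{\mathcal B}.$$
So $\theta=o(1)$ and $\operatorname{tr}M\le1/\varepsilon+C_k$. Every unit-norm function in the span of the outputs is therefore a scalar network with
$$\int|a||w|\,d\mu\le B:=\frac{1/\varepsilon+C_k}{\sqrt{1-\theta}},\qquad\varepsilon B=1+o(1).$$
The span has dimension $n+1$, so it contains a unit-norm $h$ orthogonal to the $n$ indicators.

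**Step 4: this function is nearly $\pm y$.** Write $h=h_0(z)+y\,h_1(z)$. Orthogonality says that $h_0$ vanishes on the atoms of $\nu$.

Averaging over $y$, as in Lemma B.2, expresses $h_0$ as a network in $z$. By Jensen's inequality, this network also has $\int|a||w|\le B$. By (6),
$$\mathbb E\,h_0^2=\omega\,\mathbb E_{\mathcal U}h_0^2\le\omega\Delta B^2=\Delta^{1/2}(\varepsilon B)^2=o(1).$$
Thus $\mathbb E\,h_1^2=1-o(1)$.

ReLU has slopes in $[0,1]$, so $h_1(z)=\varepsilon\int a\,w_s\,\vartheta(w,z)\,d\mu$ for some $\vartheta\in[0,1]$. Hence $-L_-\le h_1\le L_+$, where
$$L_\pm=\varepsilon\int(\pm a\,w_s)_+\,d\mu,\qquad L_++L_-\le\varepsilon B=1+o(1).$$
Replacing $h$ by $-h$ if needed, assume $L_+\ge L_-$. Then $\mathbb E\,h_1^2\le L_+^2$ forces $L_+=1+o(1)$ and $L_-=o(1)$. Taking expectations in $(h_1+L_-)(L_+-h_1)\ge0$ gives
$$(L_+-L_-)\,\mathbb E\,h_1\ge\mathbb E\,h_1^2-L_+L_-=1-o(1).$$
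So $\langle h,y\rangle=\mathbb E\,h_1\ge1-o(1)$, and $\operatorname{err}(y)\le1-\langle h,y\rangle^2=o(1)$, uniformly over minimizers. This proves Theorem 6.3. ∎

**The average in Theorem 5.2(a) is necessary.** At size $p$ the feature is not suppressed, so $\theta_p>\lambda/(3\varepsilon)$. On the other hand, $d_{p-1}(z)\ge c_0\sqrt\omega$. Hence $\theta_p\,d_{p-1}(z)/\lambda\ge c_0/(3\Delta^{1/4})$, which is unbounded as $k\to\infty$.
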